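# Weak Factor Analysis with Data-Driven Temporal Weights: An Oracle Inequality and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporally weighted PCA can recover factors that are too weak for ordinary PCA, provided that the weight matrix cancels the noise covariance while retaining the factors. Such a weight depends on serial correlations that are unknown in practice. We show that it can be learned at no cost in rate. We first sharpen the subspace error bound of Lyu and Yuan (2025), removing its dependence on the strongest factor and making it uniform over a class of weights. We then give a selection rule that attains the best of these bounds when the dimension of the class is at most of the order of the number of series. The noise may have unknown cross-sectional and serial correlations, and the factor strength may vanish. Two lower bounds complete the picture: in a general Gaussian model no estimator improves on the rate of the best weight, and for classes of larger dimension no estimator can match it.

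## 1 Introduction

Factor analysis of a panel of $N$ series observed over $T$ periods starts from the decomposition
$$X=LF^\top+E,\tag{1}$$
with loadings $L\in\mathbb R^{N\times r}$, factors $F\in\mathbb R^{T\times r}$ and noise $E$. The target is the column space of $L$. Let $U$ be an orthonormal basis of this space, and let $\lambda_1\ge\dots\ge\lambda_r>0$ be the singular values of $L$. When $\lambda_r$ is bounded, PCA is in general inconsistent (Onatski, 2012).

Lyu and Yuan (2025) proposed using the leading eigenvectors $\hat U_Q$ of $XQX^\top$, where $Q$ is a symmetric temporal weight. To fix ideas, suppose that the noise has covariance $\Sigma_{\rm C}\otimes\Sigma_{\rm T}$ of bounded norm, that $\|Q\|=1$, and that $F^\top F\approx TI_r$. Under a signal-to-noise condition, their main result (Theorems 1 and 2 therein) gives
$$\|\hat U_Q\hat U_Q^\top-UU^\top\|\lesssim\frac{\lambda_1\sqrt{NT}+\sqrt N\|Q\|_{\rm F}+N+\|U_\perp^\top\Sigma_{\rm C}U\|\,|{\rm Tr}(\Sigma_{\rm T}Q)|}{\lambda_r^2\,\sigma_r(F^\top QF)}\tag{2}$$
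for each weight fixed in advance. Two examples show what this leaves open.

**Example 1.1 (Autoregressive factors and noise).** Let the factors and the noise be AR(1) in time, with coefficients $a$ and $b$. Let $H$ have ones on the first sub- and super-diagonal and zeros elsewhere. Unless $b=0$, the last term in (2) is of order $T$ for $Q=H$, as it is for PCA. The weight $H-2b(1-1/T)I_T$ removes this term and keeps a signal of order $T|a-b|$, but it requires $b$.

**Example 1.2 (Factors of mixed strength).** Let $\lambda_1\asymp\sqrt N$ and $\lambda_r\asymp1$. Even for an unbiased weight with $\sigma_r(F^\top QF)\asymp T$, (2) gives only $N/\sqrt T$. Theorem 1 below gives $\sqrt{N/T}$.

Can one estimator achieve the minimum of (2) over $Q$? How large may the class of weights be? Could another method do better than the best weight?

Lyu and Yuan address the first question by cross-validation. Their Theorem 9 separates two specified subsets of a finite grid, assuming diagonal noise covariances and diverging $\lambda_r$. They note that it does not show that the oracle is attained.

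Other methods based on autocovariances go back to Lam, Yao and Bathia (2011). Qiao, Wang, Yao and Zhang (2025) add a cross-sectional calibration and allow serially correlated noise, for factor strengths that grow polynomially in $N$. Zhao and Chen (2026) combine lagged and contemporaneous covariances, for white noise whose covariance has a known sparse support. In signal processing, noise has long been cancelled by differencing covariances (Paulraj and Kailath, 1986), and combinations of lags have been chosen from the data (Belouchrani and Cichocki, 2000). We are not aware of an earlier oracle inequality for the choice of weight. Bounds free of $\lambda_1$ are known for unweighted problems with independent noise (Cai and Zhang, 2018; Zhou and Chen, 2025).

This paper makes three contributions.

- *Error bounds.* We replace $\lambda_1$ by $\lambda_r$ in (2), allow $F^\top QF$ to be indefinite, and make the bound hold for all weights in a class at once (Theorem 1).
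- *Adaptivity.* We select a weight whose error is within a constant factor of the best such bound, over any class of dimension $O(N/r)$ (Theorem 2 and Corollary 1). The rule adapts the comparison principle of Lepskii (1991) and Goldenshluger and Lepski (2011). The new ingredients are observable measures of variance and bias that remain valid for arbitrarily poor weights.
- *Optimality.* The best weight is minimax rate optimal in a Gaussian model with general temporal covariances (Theorem 3). For fixed $r$, the restriction to dimension $O(N)$ cannot be relaxed (Theorem 4).

Sections 2, 3 and 4 present these results in turn. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The operator ${\rm vec}$ stacks rows, and $U_\perp$ is an orthonormal complement of $U$. For orthonormal bases, ${\rm dist}(U,U')=\|UU^\top-U'U'^\top\|$. Constants $c,C$, including those implicit in $\lesssim$, are universal unless stated otherwise.

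## 2 Weighted PCA and Uniform Error Bounds

We use the noise model of Theorem 1 in Lyu and Yuan (2025).

**Assumption 1.** $N>4r$, and ${\rm vec}(E)=\Sigma_{\rm e}^{1/2}g$, where $g$ has independent, centered, unit-variance entries with $\|g_i\|_{\psi_2}\le K$ and $K\ge1$. The matrix $F$ is deterministic or independent of $E$.

Put $\sigma=K\|\Sigma_{\rm e}\|^{1/2}$. Let $\mathcal G$ be a set of nonzero symmetric $T\times T$ matrices. Suppose it lies in a union of $J$ linear spaces of symmetric matrices, each of dimension at most $d$, and set
$$m=N+rd+\log J.$$
A finite set has $d=1$ and $J=|\mathcal G|$. The Toeplitz matrices with $k$ lags have $d=k+1$ and $J=1$.

To allow weights of either sign, we center the spectrum before extracting eigenvectors.

> **Algorithm 1 (Weighted PCA).**
> 1. Form $S_Q=XQX^\top$, and let $\zeta_Q$ be its $\lceil N/2\rceil$th largest eigenvalue.
> 2. Take the $r$ eigenvalues of $S_Q-\zeta_QI_N$ that are largest in modulus. Collect them in a diagonal matrix $D_Q$, with orthonormal eigenvectors $\hat U_Q$. Set $\hat g_Q=\sigma_r(D_Q)$.

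The signal and the stochastic error are measured by
$$G(Q)=\lambda_r^2\sigma_r(F^\top QF),\qquad V_\tau(Q)=\tau\lambda_r\sqrt m\,\|QF\|+\tau^2\nu(Q),$$
where $\tau>0$ is a noise level and $\nu(Q)=\sqrt m\|Q\|_{\rm F}+m\|Q\|$. The bias is measured through $B(Q)=\mathbb E[EQE^\top]$ by
$$\beta(Q)=\|U_\perp^\top B(Q)U\|,\qquad\bar\beta(Q)=\min_{\zeta\in\mathbb R}\|B(Q)-\zeta I_N\|.$$
Note that $\beta\le\bar\beta\le\|B\|$.

**Theorem 1.** *Under Assumption 1, the following holds with probability at least $1-e^{-m}$. For every $Q\in\mathcal G$ with $G(Q)\ge C[V_\sigma(Q)+\bar\beta(Q)]$,*
$${\rm dist}(\hat U_Q,U)\le C\,\frac{V_\sigma(Q)+\beta(Q)}{G(Q)}.$$
*If in addition $F^\top QF\succ0$, then $\hat U_Q$ spans the leading $r$-dimensional eigenspace of $XQX^\top$.*

For a single weight, $m\le2N$, and $\|QF\|\lesssim\sqrt T$ in the setting of (2). Theorem 1 thus contains Theorems 1 and 2 of Lyu and Yuan (2025), with $\lambda_r$ in place of $\lambda_1$ in both the hypothesis and the conclusion. The order of the bound is unchanged as long as $rd+\log J\lesssim N$.

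## 3 Adaptivity: Pairwise Comparison

### 3.1 The Selection Rule

For $\tau>0$, define
$$\hat v(Q)=\tau\sqrt m\,\|QX^\top\hat U_QD_Q^{-1}\|+\frac{\tau^2\nu(Q)}{\hat g_Q},\qquad\hat b(Q)=\frac{\sigma_{2r+1}(S_Q)+\tau^2\nu(Q)}{\hat g_Q}.$$
The first quantity bounds the stochastic error. The second gauges the size of $B(Q)$, because the factors contribute a matrix of rank at most $2r$ to $S_Q$. How much of $B(Q)$ actually moves the eigenspace cannot be read off from $\hat b$. We therefore use $\hat b$ only to order the weights.

> **Algorithm 2 (Weight selection).**
> 1. Run Algorithm 1 for each $Q\in\mathcal G$, and discard weights with $\hat g_Q=0$.
> 2. Compute
> $${\rm crit}(Q)=\hat v(Q)+\sup_{Q'\in\mathcal G:\ \hat b(Q')\le\hat b(Q)}\big[{\rm dist}(\hat U_Q,\hat U_{Q'})-\hat v(Q')\big]_+.$$
> 3. Return $\hat U_{\hat Q}$ for any $\hat Q$ with ${\rm crit}(\hat Q)\le2\inf_{\mathcal G}{\rm crit}$.

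Such a $\hat Q$ exists whenever some weight survives step 1, since $\hat v\ge\tau^2m/(2\|X\|^2)$. If none survives, the output is arbitrary.

### 3.2 Oracle Inequalities

We need the noise not to imitate a factor.

**Assumption 2.** There are numbers $0\le\varrho\le\bar\varrho$ such that, for all $Q\in\mathcal G$,
$$\beta(Q)\le\varrho\,\sigma_{4r+1}(B(Q)),\qquad\bar\beta(Q)\le\bar\varrho\,\sigma_{4r+1}(B(Q)).$$

Algorithm 2 uses neither number. The assumption holds for separable noise with $\sigma_{4r+1}(\Sigma_{\rm C})>0$, whatever $\Sigma_{\rm T}$ and $\mathcal G$ may be. It also holds for independent groups of series, each with its own separable covariance of this kind.

Some such condition is unavoidable. Let $x_t=uf_t+u'f'_t+z_t$ with $u\perp u'$ and $z_t$ white. Let $f$ and $f'$ be independent Gaussian processes, autocorrelated only at lag one and only at lag two, respectively. Either process can be declared the factor and the other part of the noise. An unbiased weight exists in each case, yet the data have the same law.

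Our main result is the following.

**Theorem 2.** *There is a universal constant $C_0$ such that, under Assumptions 1 and 2, the following holds with probability at least $1-e^{-m}$. For every $\tau\ge C_0\sigma$ and every $Q\in\mathcal G$ with*
$$G(Q)\ge100\big[(1+\bar\varrho)V_\tau(Q)+\bar\varrho\|B(Q)\|\big],$$
*the output of Algorithm 2 satisfies*
$${\rm dist}(\hat U_{\hat Q},U)\le56\,\frac{(1+\varrho)V_\tau(Q)+\varrho\|B(Q)\|}{G(Q)}.$$

For separable noise this recovers the exact bias term of (2).

**Corollary 1.** *Suppose that Assumption 1 holds with $\Sigma_{\rm e}=\Sigma_{\rm C}\otimes\Sigma_{\rm T}$, and put $\chi_{\rm C}=\|\Sigma_{\rm C}\|/\sigma_{4r+1}(\Sigma_{\rm C})$. With probability at least $1-e^{-m}$, for every $\tau\ge C_0\sigma$,*
$${\rm dist}(\hat U_{\hat Q},U)\le112\,\chi_{\rm C}\inf_Q\frac{V_\tau(Q)+\|U_\perp^\top\Sigma_{\rm C}U\|\,|{\rm Tr}(\Sigma_{\rm T}Q)|}{\lambda_r^2\sigma_r(F^\top QF)},$$
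*where the infimum is over $Q\in\mathcal G$ with $G(Q)\ge200\chi_{\rm C}[V_\tau(Q)+\bar\beta(Q)]$.*

Thus, when $\chi_{\rm C}\lesssim1$, $\tau\asymp\sigma$ and $rd+\log J\lesssim N$, one estimator obeys the sharpened form of (2) for all weights in the class simultaneously. No logarithmic factor is lost. There is no stationarity assumption and no restriction on $N/T$ or $\lambda_1/\lambda_r$.

The noise level can be estimated. The need to know $C_0$ can also be removed, at the price of a cruder bias term.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) Let $\hat\sigma^2=(NT)^{-1}\sum_{j>r}\sigma_j^2(X)$. Suppose that ${\rm Tr}\,\Sigma_{\rm e}\ge NT\sigma^2/\chi$ and $r\le c(N\wedge T)/\chi$ for some $\chi\ge1$. Then $\sigma^2/(4\chi)\le\hat\sigma^2\le2\sigma^2$ with probability at least $1-e^{-N}-2e^{-cNT/\chi^2}$.*

*(ii) Suppose that Assumption 2 also holds, and let $\tilde Q$ minimize $\hat v+\hat b$ over $\mathcal G$ up to a factor of two. With probability at least $1-e^{-m}$, whenever $M^{-1}\le\tau/\sigma\le M$,*
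$${\rm dist}(\hat U_{\tilde Q},U)\le C_M(1+\bar\varrho)\inf_{Q\in\mathcal G}\frac{V_\sigma(Q)+\|B(Q)\|}{G(Q)},$$
*where $C_M$ depends only on $M$.*

## 4 Optimality

Throughout this section the columns of $F$ are independent $\mathcal N(0,\Gamma)$ vectors. The noise is independent of $F$, with ${\rm vec}(E)\sim\mathcal N(0,\Sigma_{\rm C}\otimes\Sigma_{\rm T})$. For $\lambda>0$ and $\rho\in[0,1/2]$, the parameter space is
$$\Theta=\{(L,\Sigma_{\rm C}):\ \sigma_r(L)\ge\lambda,\ \|\Sigma_{\rm C}-I_N\|\le\rho\}.$$
We assume $N>4r$, $\chi^{-1}I_T\preceq\Sigma_{\rm T}\preceq\chi I_T$ and $\lambda^2\|\Gamma\|\le\chi N$. Constants may now depend on $r$ and $\chi$.

### 4.1 Minimax Rate

Let $\mathfrak M=\inf_{\hat U}\sup_\Theta\mathbb E\,{\rm dist}(\hat U,U)$, where the estimator may use $\Gamma$, $\Sigma_{\rm T}$, $\lambda$ and $\rho$. The population version of the bound in Theorem 1 is
$$\psi(Q)=\frac{\lambda\sqrt N\|\Gamma^{1/2}Q\|_{\rm F}+\sqrt N\|Q\|_{\rm F}+N\|Q\|+\rho|{\rm Tr}(\Sigma_{\rm T}Q)|}{\lambda^2|{\rm Tr}(\Gamma Q)|}.$$

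**Theorem 3.** *Let $\psi^*=1\wedge\inf_Q\psi(Q)$, the infimum being over all nonzero symmetric matrices. Then*
$$\psi^*\lesssim\mathfrak M\lesssim\psi^*+e^{-N},$$
*and the upper bound is attained by weighted PCA.*

The benchmark in Corollary 1 is therefore not an artifact of our analysis. The proof shows that, when $\psi^*$ is small, an optimal weight has the form $\Sigma_{\rm T}^{-1}-(1+\theta)(\lambda^2\Gamma+\Sigma_{\rm T})^{-1}$ for a scalar $\theta\ge0$. It pairs this weight with a least favorable family, in the spirit of Donoho (1994).

### 4.2 The Limit of Adaptation

**Theorem 4.** *Let $r=1$ and $5\le N\le d\le(T-1)/4$. There are $2^d$ symmetric Toeplitz weights lying in a $d$-dimensional space, and a family of models of the above form with $\Sigma_{\rm T}=I_T$, $\|\Sigma_{\rm C}-I_N\|\le1/4$ and $\|\Gamma\|\le2$, such that:*

*(i) in each model, one of the weights has $\mathbb E\,{\rm dist}(\hat U_Q,U)\lesssim(N/d)^{1/4}+e^{-N}$;*

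*(ii) every estimator has $\mathbb E\,{\rm dist}(\hat U,U)\ge1/48$ in some model of the family.*

If $N\to\infty$ and $d/N\to\infty$, the oracle is consistent while no estimator is uniformly consistent. Hence neither $d\lesssim N$ nor $\log J\lesssim N$ can be weakened. In particular, for fixed $r$ and growing $N$, the oracle over *all* symmetric Toeplitz weights can be matched up to a constant if and only if $T=O(N)$. We do not determine the exact price of adaptation when $d\gg N$.

### 4.3 Example: Stationary Factors and Noise

Let $\Gamma_{st}=\gamma_{s-t}$ and $(\Sigma_{\rm T})_{st}=\alpha_{s-t}$, with $\gamma_0=\alpha_0=1$. Suppose that $\sum_h|\gamma_h|$ and $\sum_h|\alpha_h|$ are at most $\chi$, that $\Gamma\succeq\chi^{-1}I_T$, and that $\lambda^2\le N$. The extent to which the first $k$ lags distinguish factors from noise is
$$\Delta_k^2=\min_{x\in\mathbb R}\sum_{|h|\le k}\Big(1-\frac{|h|}T\Big)(\gamma_h-x\alpha_h)^2.$$
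Put
$$\epsilon_0=\frac{1+\lambda}{\lambda^2}\sqrt{\frac NT},\qquad R(\Delta)=\min\Big\{1,\ \frac{\epsilon_0}{\Delta},\ \epsilon_0+\frac\rho{\lambda^2}\Big\}.$$

**Corollary 2.** *Let $\mathcal G$ consist of the nonzero symmetric Toeplitz matrices with $k\le N\wedge(T-1)$ lags. Let $\tau$ be a sufficiently large constant depending only on $\chi$. Then*
$$\sup_\Theta\mathbb E\,{\rm dist}(\hat U_{\hat Q},U)\lesssim R(\Delta_k)+e^{-N},\qquad\mathfrak M\gtrsim R(\Delta_{T-1}).$$
*The upper bound persists if the Toeplitz coefficients are restricted to $T^{-1}\mathbb Z\cap[-1,1]$.*

Up to the term $e^{-N}$, Algorithm 2 is thus minimax whenever $\Delta_k\gtrsim\Delta_{T-1}$, without knowing $\Gamma$, $\Sigma_{\rm T}$, $\lambda$ or $\rho$. The grid version runs in polynomial time for bounded $k$. Its cost is exponential in $k$.

In Example 1.1, with $|a|$ and $|b|$ bounded away from one, $\Delta_1\asymp\Delta_{T-1}\asymp|a-b|$. One lag then suffices. For $\lambda\le1$ the estimator is consistent as soon as $N\to\infty$ and $\lambda^2|a-b|\gg\sqrt{N/T}$.

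Signed weights matter here. If $0\le a\le b$, every Toeplitz weight with nonnegative coefficients, which is the class searched by Lyu and Yuan, has ${\rm Tr}(\Gamma Q)\le{\rm Tr}(\Sigma_{\rm T}Q)$. It follows that $\psi(Q)\ge\rho/\lambda^2$ for all such weights, regardless of $T$.

## Appendix A. Summary and a Concentration Lemma

Lemma 1 is the only probabilistic input to Theorems 1 and 2. Lemma 2 bounds the error of every weight in terms of $\hat v$, with no signal condition. Lemma 3 shows that $\hat v$ is small for a good weight. Appendix B proves these two lemmas and Theorem 1, Appendix C treats the selection rule, and Appendix D proves the results of Section 4. We condition on $F$ in Appendices A–C.

**Lemma 1.** *There are a universal constant $C_1\ge1$ and an event $\mathcal E$ of probability at least $1-e^{-m}$ on which, for all $Q\in\mathcal G$ and all matrices $W$ with $r$ rows,*
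$$\|EQE^\top-B(Q)\|\le C_1\sigma^2\nu(Q),\qquad\|EQ\|\le\frac{C_1\sigma\nu(Q)}{\sqrt m},\qquad\|EQFW\|\le C_1\sigma\sqrt m\,\|QFW\|.$$

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for any square matrix $H$ and $x\ge0$,
$$\mathbb P(|g^\top Hg-\mathbb Eg^\top Hg|>x)\le2\exp\Big\{-c\min\Big(\frac{x^2}{K^4\|H\|_{\rm F}^2},\frac x{K^2\|H\|}\Big)\Big\}.$$
Fix a symmetric $Q$ and a unit vector $u$. Then $u^\top EQE^\top u=g^\top Hg$ with $H=\Sigma_{\rm e}^{1/2}(uu^\top\otimes Q)\Sigma_{\rm e}^{1/2}$. Moreover, $K^2\|H\|_{\rm F}\le\sigma^2\|Q\|_{\rm F}$ and $K^2\|H\|\le\sigma^2\|Q\|$. A union bound over a $1/4$-net of the sphere, of size at most $9^N$, gives
$$\|EQE^\top-B(Q)\|\le C\sigma^2\nu(Q)\tag{3}$$
with probability at least $1-e^{-10m}$. This argument uses only $m\ge N$.

Apply (3) to $Q=ZZ^\top$ for a fixed $Z$, and note that $\|B(ZZ^\top)\|\le\sigma^2\|Z\|_{\rm F}^2$. With the same probability,
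$$\|EZ\|\le C\sigma(\|Z\|_{\rm F}+\sqrt m\|Z\|).\tag{4}$$

On each of the $J$ spaces, $\nu$ is a norm whose unit sphere has a $1/2$-net of size at most $5^d$. The maps $Q\mapsto EQE^\top-B(Q)$ and $Q\mapsto EQ$ are linear. Their largest norms on this sphere are therefore at most twice their largest norms on the net. Applying (3) and (4) on the nets proves the first two claims.

For the third, let $\Pi$ project onto the span of the columns of $QF$ as $Q$ ranges over one of the spaces. Its rank is at most $rd\le m$, so (4) gives $\|E\Pi\|\le2C\sigma\sqrt m$. Now use $EQFW=E\Pi QFW$.

The total failure probability is at most $J(2\cdot5^d+1)e^{-10m}\le e^{-m}$. ∎

## Appendix B. Proofs in Section 2

In Appendices B and C we work on $\mathcal E$, with $C_0=4C_1$ and $\tau\ge C_0\sigma$. We write ${\rm err}(Q)={\rm dist}(\hat U_Q,U)=\|U_\perp^\top\hat U_Q\|$ and drop $Q$ from the notation when it is fixed. Put $w=\tau^2\nu/16$, so that $\|EQE^\top-B\|\le w$.

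Let $\zeta_0$ attain the minimum in $\bar\beta$. We have $U_\perp^\top SU_\perp=U_\perp^\top EQE^\top U_\perp$ and $r<\lceil N/2\rceil\le N-r$. By Cauchy interlacing, $\zeta=\zeta_Q$ lies between the extreme eigenvalues of $EQE^\top$. Consequently
$$|\zeta-\zeta_0|\le\|EQE^\top-\zeta_0I_N\|\le\bar\beta+w.\tag{5}$$

**Lemma 2.** *For every $Q\in\mathcal G$ with $\hat g>0$,*
$${\rm err}\le\frac{\hat v}4+\frac{\beta+2\bar\beta\,{\rm err}}{\hat g}.$$
*In particular, ${\rm err}\le\hat v/2+2\beta/\hat g$ if $4\bar\beta\le\hat g$.*

*Proof.* From $(S-\zeta I_N)\hat U=\hat UD$ and $U_\perp^\top X=U_\perp^\top E$ we obtain the exact identity
$$U_\perp^\top\hat U=U_\perp^\top EQFL^\top\hat UD^{-1}+U_\perp^\top(EQE^\top-\zeta I_N)\hat UD^{-1}.$$
Apply Lemma 1 with $W=L^\top\hat UD^{-1}$, and use $FL^\top=X^\top-E^\top$. The first term has norm at most
$$\frac{\tau\sqrt m}4\|QFL^\top\hat UD^{-1}\|\le\frac{\tau\sqrt m}4\|QX^\top\hat UD^{-1}\|+\frac w{\hat g}.$$
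For the second term, inserting $UU^\top+U_\perp U_\perp^\top$ gives $\|U_\perp^\top(B-\zeta_0I_N)\hat U\|\le\beta+\bar\beta\,{\rm err}$. By (5) and ${\rm err}\le1$,
$$\|U_\perp^\top(EQE^\top-\zeta I_N)\hat U\|\le w+\beta+\bar\beta\,{\rm err}+(\bar\beta+w){\rm err}\le2w+\beta+2\bar\beta\,{\rm err}.$$
Add the two bounds and use $3w\le\tau^2\nu/4$. ∎

**Lemma 3.** *If $Q\in\mathcal G$ and $G\ge100(V_\tau+\bar\beta)$, then $\hat g\ge G/2$ and $\hat v\le3V_\tau/G$. If also $F^\top QF\succ0$, then $\hat U$ corresponds to the $r$ largest eigenvalues of $S$.*

*Proof.* Put $A=F^\top QF$, $Y=EQFA^{-1}$, $\tilde L=L+Y$ and $\epsilon=(V_\tau+\bar\beta)/G\le1/100$. Completing the square gives
$$S-\zeta I_N=\tilde LA\tilde L^\top+R,\qquad R=EQE^\top-\zeta I_N-YAY^\top.\tag{6}$$
All terms involving $L$ are now inside a matrix of rank $r$. This is what removes $\lambda_1$.

By Lemma 1, $\|YA\|=\|EQF\|\le\epsilon G/(4\lambda_r)$, and hence $\|Y\|\le\epsilon\lambda_r/4$. With (5), this gives
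$$\|R\|\le2\epsilon G+\epsilon^2G/16\le0.03G.$$
Also $\sigma_r(\tilde L)\ge0.9\lambda_r$, so $\sigma_r(\tilde LA\tilde L^\top)\ge0.81G$. Weyl's inequality yields $\hat g\ge G/2$, as well as the last assertion of the lemma.

Multiplying (6) by $\hat UD^{-1}$ gives $\tilde LA\,(\tilde L^\top\hat UD^{-1})=\hat U-R\hat UD^{-1}$. The right side has norm at most $1.06$, while $\sigma_r(\tilde LA)\ge0.9G/\lambda_r$. Therefore
$$\|L^\top\hat UD^{-1}\|\le\frac{1.06\lambda_r}{0.9G}+\frac{\|Y\|}{\hat g}\le\frac{2\lambda_r}G.$$
It follows that
$$\|QX^\top\hat UD^{-1}\|\le\frac{2\lambda_r\|QF\|}G+\frac{\|EQ\|}{\hat g}\le\frac{2\lambda_r\|QF\|}G+\frac{\tau\nu}{2\sqrt m\,G}.$$
Substituting in the definition of $\hat v$ completes the proof. ∎

**Proof of Theorem 1.** Take $\tau=C_0\sigma$, so that $V_\tau\le C_0^2V_\sigma$. For $C$ large enough, Lemma 3 applies and gives $4\bar\beta\le\hat g$. Lemma 2 then yields ${\rm err}\le(1.5V_\tau+4\beta)/G$. ∎

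## Appendix C. Proofs in Section 3

**Proof of Theorem 2.** *Bounds for $\hat b$.* The matrix $S-EQE^\top=L(F^\top QX^\top)+(EQF)L^\top$ has rank at most $2r$. By Weyl's inequalities,
$$\sigma_{4r+1}(B)-w\le\sigma_{2r+1}(S)\le\|B\|+w.$$
Hence
$$\sigma_{4r+1}(B)\le\hat g\,\hat b\le\|B\|+2V_\tau.\tag{7}$$

*A common bound on the bias.* Define $\varphi(b)=2\varrho b$ if $4\bar\varrho b\le1$, and $\varphi(b)=1$ otherwise. This function is nondecreasing because $\varrho\le\bar\varrho$. By Assumption 2 and (7), $\beta\le\varrho\hat g\hat b$ and $\bar\beta\le\bar\varrho\hat g\hat b$. Lemma 2 and the trivial bound ${\rm err}\le1$ therefore give, for every retained weight,
$${\rm err}(Q)\le\hat v(Q)/2+\varphi(\hat b(Q)).\tag{8}$$

*The comparison.* If $\hat b(Q')\le\hat b(Q)$, then (8) and monotonicity give
$${\rm dist}(\hat U_Q,\hat U_{Q'})-\hat v(Q')\le{\rm err}(Q)+\varphi(\hat b(Q)).$$
Thus ${\rm crit}(Q)\le\frac32\hat v(Q)+2\varphi(\hat b(Q))$.

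Any two retained weights are ordered by $\hat b$. The definition of ${\rm crit}$ therefore implies
$${\rm dist}(\hat U_Q,\hat U_{Q'})\le{\rm crit}(Q)+{\rm crit}(Q').$$
Taking $Q'=\hat Q$, we obtain for every retained $Q$
$${\rm err}(\hat Q)\le{\rm err}(Q)+3\,{\rm crit}(Q)\le5\hat v(Q)+7\varphi(\hat b(Q)).\tag{9}$$

*Conclusion.* Let $Q$ satisfy the hypothesis of the theorem. Since $\bar\beta\le\bar\varrho\|B\|$, Lemma 3 applies. So $Q$ is retained, $\hat v\le3V_\tau/G$, and (7) gives $\hat b\le2(\|B\|+2V_\tau)/G$. The hypothesis now shows that $4\bar\varrho\hat b\le0.16$, so $\varphi(\hat b)=2\varrho\hat b$. By (9),
$${\rm err}(\hat Q)\le\frac{15V_\tau+28\varrho(\|B\|+2V_\tau)}G,$$
which proves the theorem. ∎

**Proof of Corollary 1.** Here $B(Q)={\rm Tr}(\Sigma_{\rm T}Q)\Sigma_{\rm C}$. Assumption 2 holds with
$$\varrho=\frac{\|U_\perp^\top\Sigma_{\rm C}U\|}{\sigma_{4r+1}(\Sigma_{\rm C})},\qquad\bar\varrho=\frac{\min_\zeta\|\Sigma_{\rm C}-\zeta I_N\|}{\sigma_{4r+1}(\Sigma_{\rm C})}\le\chi_{\rm C}.$$
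For these choices, $\varrho\|B\|=\chi_{\rm C}\beta$ and $\bar\varrho\|B\|=\chi_{\rm C}\bar\beta$. Apply Theorem 2. ∎

**Proof of Proposition 1.** (i) Since $X-E$ has rank at most $r$, Weyl's inequalities give
$$\|E\|_{\rm F}^2-2r\|E\|^2\le NT\hat\sigma^2\le\|E\|_{\rm F}^2.$$
By Hanson–Wright, $\|E\|_{\rm F}^2/{\rm Tr}\,\Sigma_{\rm e}\in[1/2,3/2]$ outside an event of probability $2e^{-cNT/\chi^2}$. By (4) with $Z=I_T$ and $m=N$, we have $\|E\|^2\le C\sigma^2(N+T)$ outside an event of probability $e^{-N}$. The condition on $r$ then makes $2r\|E\|^2\le NT\sigma^2/(4\chi)$. Together with ${\rm Tr}\,\Sigma_{\rm e}\le NT\sigma^2$, this proves the claim.

(ii) Replacing $\tau$ by $C_0\sigma$ changes $\hat v$ and $\hat b$ by factors controlled by $M$. So $\tilde Q$ minimizes $\hat v+\hat b$ at $\tau=C_0\sigma$ up to such a factor, and we work with this value of $\tau$. Lemma 2 and (7) give ${\rm err}\le\hat v/4+3\bar\varrho\hat b$ for every retained weight.

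If $G\ge100(V_\tau+\|B\|)$, then Lemma 3 and (7) give $\hat v+\hat b\le7(V_\tau+\|B\|)/G$, which yields the asserted bound for this $Q$. For any other $Q$, the asserted bound exceeds one when $C_M$ is large. ∎

## Appendix D. Proofs in Section 4

### D.1 Two Lemmas

**Lemma 4.** *For each fixed $Q$, $\sup_\Theta\mathbb E\,{\rm err}(Q)\lesssim\psi(Q)+e^{-N}$. The same bound holds for $\mathbb E\,{\rm err}(\hat Q)$ if $Q\in\mathcal G$, $m\lesssim N$ and $C_0\sigma\le\tau\lesssim1$.*

*Proof.* On $\Theta$ we have $\sigma\lesssim1$, $\chi_{\rm C}\le3$ and $\beta\le\bar\beta\le\rho|{\rm Tr}(\Sigma_{\rm T}Q)|$. By Theorem 1 (with $\mathcal G=\{Q\}$) or Corollary 1, the error on $\mathcal E$ is at most a constant times $1\wedge(V_1+\bar\beta)/G$. This remains true when the signal condition fails, since the ratio is then bounded below. The ratio decreases in $\lambda_r$, so we may replace $\lambda_r$ by $\lambda$.

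Each entry of $F^\top QF-{\rm Tr}(\Gamma Q)I_r$ is centered, with variance at most
$$2\|\Gamma^{1/2}Q\Gamma^{1/2}\|_{\rm F}^2\le2\|\Gamma\|\,\|\Gamma^{1/2}Q\|_{\rm F}^2.$$
Chebyshev's inequality and $\lambda^2\|\Gamma\|\le\chi N$ give
$$\mathbb P\big(\sigma_r(F^\top QF)<|{\rm Tr}(\Gamma Q)|/2\big)\le8r^2\chi\,\psi(Q)^2.$$
Also $\mathbb E\|QF\|\le\sqrt r\|\Gamma^{1/2}Q\|_{\rm F}$. The expected error is thus $O(\psi+\psi^2+e^{-N})$. It is also at most one, which proves the claim. ∎

The next lemma is the usual Fano argument for subspaces; see, for example, Cai, Ma and Wu (2013). Let $e_1,\dots,e_N$ be the standard basis. For $0<\eta\le1/4$ and $z$ in the unit ball of ${\rm span}(e_{r+1},\dots,e_N)$, put
$$u_z=\sqrt{1-\eta^2\|z\|^2}\,e_1+\eta z,\qquad U_z=[u_z,e_2,\dots,e_r].$$

**Lemma 5.** *Suppose that laws $\mathbb P_z$ and $\mathbb P_*$ satisfy ${\rm KL}(\mathbb P_z\|\mathbb P_*)\le N/16$ for all $z$. Then every estimator has $\sup_z\mathbb E_z{\rm dist}(\hat U,U_z)\ge\eta/12$.*

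*Proof.* By a volume comparison, a maximal $1/2$-separated subset of the ball has at least $2^{N-r}$ points. For distinct points of this set, $u_z^\top u_{z'}\ge0$, and so
$${\rm dist}(U_z,U_{z'})\ge\frac{\|u_z-u_{z'}\|}{\sqrt2}\ge\frac\eta{2\sqrt2}.$$
Note that $N-r\ge\max(4,3N/4)$. By Fano's inequality, any rule for identifying a uniformly drawn point errs with probability at least
$$1-\frac{N/16+\log2}{(N-r)\log2}\ge\frac12.$$
Applying this to the point whose $U_z$ is nearest to $\hat U$ bounds the risk below by $\eta/(8\sqrt2)\ge\eta/12$. ∎

### D.2 Proof of Theorem 3

Choose $W=\Sigma_{\rm T}^{-1/2}O$, with $O$ orthogonal, such that $\lambda^2W^\top\Gamma W={\rm diag}(\mu_1,\dots,\mu_T)$. Then $W^\top\Sigma_{\rm T}W=I_T$ and $\|W\|^2\le\chi$. Define
$$\mathcal I(\theta)=\sum_{t=1}^T\frac{(\mu_t-\theta)^2}{1+\mu_t},\qquad\delta=\max\Big\{x\in(0,1]:\ x^2\min_{0\le\theta\le\rho/x}\mathcal I(\theta)\le N\Big\}.\tag{10}$$
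The function of $x$ in (10) is continuous and tends to zero with $x$, so $\delta$ is well defined. Let $\theta$ minimize $\mathcal I$ on $[0,\rho/\delta]$. Then $\delta^2\mathcal I(\theta)\le N$, with equality if $\delta<1$.

The upper bound in the theorem follows from Lemma 4. It remains to show that $\mathfrak M\ge\delta/48$ and $\psi^*\lesssim\delta$.

**A least favorable family.** Take $\eta=\delta/4$ and
$$L_z=\lambda U_z,\qquad\Sigma_{{\rm C},z}=I_N-\theta(u_zu_z^\top-e_1e_1^\top).$$
With $\xi=\eta\|z\|$, we have $\|\Sigma_{{\rm C},z}-I_N\|=\theta\xi\le\rho/4$, so these parameters lie in $\Theta$. The columns of $XW$ are independent Gaussian vectors with covariances $\Sigma_{{\rm C},z}+\mu_tU_zU_z^\top$.

Write $s_t=\mu_t-\theta$. The $t$th covariance differs from its value at $z=0$ only on ${\rm span}(e_1,z)$. On this plane it equals
$$\begin{pmatrix}1+\mu_t-s_t\xi^2&s_t\xi\sqrt{1-\xi^2}\\ s_t\xi\sqrt{1-\xi^2}&1+s_t\xi^2\end{pmatrix},$$
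compared with ${\rm diag}(1+\mu_t,1)$ at $z=0$. Its determinant is $(1+\mu_t)(1+y_t)$, where $y_t=\theta\xi^2s_t/(1+\mu_t)$. The Gaussian divergence formula gives
$$2\,{\rm KL}(\mathbb P_z\|\mathbb P_0)=\sum_t\Big[\frac{\xi^2s_t^2}{1+\mu_t}+y_t-\log(1+y_t)\Big].$$
Since $\theta\xi\le1/8$, $\xi\le1/4$ and $|s_t|/(1+\mu_t)\le1\vee\theta$, we have $|y_t|\le1/32$. Hence
$$y_t-\log(1+y_t)\le y_t^2\le\frac{\xi^2s_t^2}{1+\mu_t}.$$
The divergence is thus at most $\eta^2\mathcal I(\theta)\le N/16$. Lemma 5 gives $\mathfrak M\ge\delta/48$.

**A matching weight.** We may assume $\delta<1$, so that $\mathcal I(\theta)=N/\delta^2$. Let $q_t=(\mu_t-\theta)/(1+\mu_t)$ and
$$Q=W{\rm diag}(q)W^\top=\Sigma_{\rm T}^{-1}-(1+\theta)(\lambda^2\Gamma+\Sigma_{\rm T})^{-1}.$$
Put $p={\rm Tr}(\Sigma_{\rm T}Q)=\sum_tq_t=-\mathcal I'(\theta)/2$. Since $\mathcal I'(0)\le0$, optimality of $\theta$ implies that either $p=0$, or $p>0$ and $\theta=\rho/\delta$. In both cases $\rho|p|=\delta\theta p$.

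The denominator of $\psi(Q)$ is
$$\sum_tq_t\mu_t=\mathcal I(\theta)+\theta p=N/\delta^2+\theta p.$$
For the numerator,
$$\lambda^2\|\Gamma^{1/2}Q\|_{\rm F}^2+\|Q\|_{\rm F}^2\lesssim\sum_tq_t^2(1+\mu_t)=\frac N{\delta^2},\qquad\|Q\|\lesssim1\vee\theta\le\frac1\delta.$$
The numerator is therefore at most a constant times $N/\delta+\delta\theta p$, which is $\delta$ times the denominator. So $\psi(Q)\lesssim\delta$. ∎

### D.3 Proof of Theorem 4

For $1\le j\le(T-1)/2$, let $\Pi_j$ have entries $(2/T)\cos(2\pi j(s-t)/T)$. These are mutually orthogonal Toeplitz projections of rank two. Put $\ell=\lfloor(T-1)/(4d)\rfloor$ and $T'=4\ell d$.

Divide $2\ell d$ of the projections into $d$ groups of size $2\ell$. Let $H_k$ be the sum of the first $\ell$ members of group $k$ minus the sum of the others. For $\omega\in\{\pm1\}^d$, the weight $H_\omega=\sum_k\omega_kH_k$ has zero diagonal, $\|H_\omega\|=1$ and $\|H_\omega\|_{\rm F}^2=T'$.

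Choose $\lambda$ by $\lambda^4T'=\sqrt{Nd}/4$, so that $\lambda^2\le1/4$. With $\eta=1/4$ in the definition of $u_z$, the model indexed by $(z,\omega)$ is
$$L=\lambda u_z,\qquad\Gamma=I_T+H_\omega,\qquad\Sigma_{\rm C}=I_N-\lambda^2u_zu_z^\top,\qquad\Sigma_{\rm T}=I_T.$$

(i) We have ${\rm Tr}(H_\omega)=0$ and ${\rm Tr}(\Gamma H_\omega)=T'\ge N$. Hence
$$\psi(H_\omega)\lesssim\sqrt{\frac N{\lambda^4T'}}=2\Big(\frac Nd\Big)^{1/4},$$
and Lemma 4 applies.

(ii) We combine Lemma 5 with the second moment method for mixtures (Ingster and Suslina, 2003). In model $(z,\omega)$, ${\rm vec}(X)$ is centered Gaussian with covariance $I+A_\omega$, where $A_\omega=\lambda^2u_zu_z^\top\otimes H_\omega$. Let $\mathbb P_z$ be the average of these laws over $\omega$, and let $\mathbb P_*=\mathcal N(0,I)$.

Under $\mathbb P_*$, the product of the likelihood ratios for $\omega$ and $\omega'$ has expectation
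$$\det(I-A_\omega A_{\omega'})^{-1/2}=\prod_{k=1}^d(1-\vartheta\omega_k\omega'_k)^{-2\ell},\qquad\vartheta=\lambda^4\le1/16.$$
Averaging over the signs, and using $\cosh x\le e^{x^2/2}$ and ${\rm artanh}\,\vartheta\le2\vartheta$, gives
$$\mathbb E_*\Big(\frac{d\mathbb P_z}{d\mathbb P_*}\Big)^2=\Big[(1-\vartheta^2)^{-\ell}\cosh(2\ell\,{\rm artanh}\,\vartheta)\Big]^d\le e^{10d\ell^2\vartheta^2}=e^{10N/256}.$$
By Jensen's inequality, ${\rm KL}(\mathbb P_z\|\mathbb P_*)\le N/16$. Lemma 5 bounds the largest risk over the mixtures below by $1/48$. The largest risk over $(z,\omega)$ is no smaller. ∎

### D.4 Proof of Corollary 2

**Upper bound.** Here $m\lesssim N$, so by Lemma 4 it suffices to exhibit good weights in $\mathcal G$. Since $N/(\lambda^2T)\le\epsilon_0^2$,
$$\psi(I_T)\lesssim\epsilon_0+\epsilon_0^2+\rho/\lambda^2.$$

Next suppose $\Delta_k>0$, and let $x_k$ be the minimizer in its definition. The least squares formula gives $|x_k|\le\chi$. Let $Q$ be the Toeplitz matrix with coefficients $\gamma_h-x_k\alpha_h$ for $|h|\le k$. The normal equation gives
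$${\rm Tr}(\Sigma_{\rm T}Q)=0,\qquad{\rm Tr}(\Gamma Q)=\|Q\|_{\rm F}^2=T\Delta_k^2.$$
Also $\|Q\|\le\chi+\chi^2$. Hence $\psi(Q)\lesssim\epsilon_0/\Delta_k+(\epsilon_0/\Delta_k)^2$. The squared terms can be dropped because the loss is at most one.

**The grid.** Rescale a Toeplitz weight so that its largest coefficient has modulus one. The numerator of $\psi$ is then at least $N$. Rounding the coefficients to $T^{-1}\mathbb Z$ changes the matrix by at most one in Frobenius norm. It changes ${\rm Tr}(\Gamma Q)$ and ${\rm Tr}(\Sigma_{\rm T}Q)$ by at most $\chi$.

Both the numerator and the denominator of $\psi$ therefore change by $O(N)$. If $\psi(Q)$ is below a small constant, it increases by at most a constant factor. Otherwise the required bound is trivial.

**Lower bound.** We have $1+\mu_t\gtrsim(1+\lambda)^2$ and $\sum_t(\mu_t-\theta)^2\le\chi^2\|\lambda^2\Gamma-\theta\Sigma_{\rm T}\|_{\rm F}^2$. Hence
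$$\mathcal I(0)\lesssim\frac N{\epsilon_0^2},\qquad\mathcal I(\lambda^2x_{T-1})\lesssim\frac{N\Delta_{T-1}^2}{\epsilon_0^2},$$
where $x_{T-1}={\rm Tr}(\Gamma\Sigma_{\rm T})/\|\Sigma_{\rm T}\|_{\rm F}^2\in[0,\chi]$. By (10),
$$\delta\gtrsim1\wedge\epsilon_0\qquad\text{and}\qquad\delta\gtrsim\min\{1,\ \epsilon_0/\Delta_{T-1},\ \rho/\lambda^2\}.$$
The first bound gives $\delta\gtrsim R(\Delta_{T-1})$ when $\epsilon_0\ge\rho/\lambda^2$, and the second gives it otherwise. Since $\mathfrak M\ge\delta/48$, the proof is complete. ∎
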